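# Objective Bayesian analysis for the Shannon entropy on large alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an explicit prior for estimating the Shannon entropy of a distribution on $K$ symbols from $n$ observations. The symbols are grouped by the cycles of a uniform random permutation, the groups receive flat Dirichlet weights, and symbols in a group are equally likely. The prior has no tuning constant and does not depend on $n$. For large $n$, $K\le n^2$ and every true distribution, the posterior of the entropy is, with high probability, within Wasserstein distance $O(K/(n\log n)+n^{-3/5})$ of the efficient normal law. Consequently, the posterior mean attains the minimax rate throughout the range $n\ge K/\log K$. If the varentropy is bounded away from zero, credible intervals have asymptotically exact coverage when $K=o(\sqrt n\log n)$, and also when $K=o(n/\log^4n)$ if the probabilities are of the same order. A hyperprior gives the same Wasserstein bound when $K\le n^{3/2}$ is unknown. In contrast, when $\sqrt K\ll n\ll K$, no mixture of symmetric Dirichlet priors has a uniformly consistent posterior mean.

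## 1 Introduction

The Shannon entropy and the varentropy of a distribution $p=(p_1,\dots,p_K)$ are
$$H(p)=-\sum_i p_i\log p_i,\qquad V(p)=\sum_i p_i\log^2p_i-H(p)^2 .$$
Entropy measures the diversity of an ecosystem and the variability of a neural response. A histogram with $K$ equal bins on $[0,1]$ has differential entropy $H(p)-\log K$. In such applications $K$ is often comparable to the sample size $n$, or larger.

Ramos et al. [1] looked for an objective prior under which the posterior of the entropy gives small bias, small mean square error and correct coverage. They treated the gamma family, compared four priors by simulation, and proposed extending the analysis to other distributions. The asymptotic variance in their paper, $(1-\alpha)^2\psi'(\alpha)+2-\alpha$ with $\psi$ the digamma function, is the varentropy of the gamma law with shape $\alpha$. With two parameters, the usual priors all attain this variance to first order. When the number of parameters grows with $n$, the prior can decide whether the answer is even consistent.

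The frequentist theory for large $K$ is well developed. Consistent estimation is possible exactly when $n\gg K/\log K$ [2], and the minimax rate was determined in [3, 4]. The estimators use linear programming or polynomial approximation. Profile maximum likelihood is also known to be optimal at accuracies polynomially coarser than $n^{-1/3}$ [14, 15].

Bayesian practice relies on Dirichlet priors [5], on mixtures of them such as the Nemenman–Shafee–Bialek (NSB) prior [6] and the hierarchical reference prior of [7], and on Pitman–Yor mixtures [8]. A single symmetric Dirichlet prior requires $n\gg K$ [9]. For coverage, Boucheron and Gassiat [10] proved a Bernstein–von Mises theorem for the entropy with at most about $n^{1/4}$ symbols. The histogram results of Castillo and Rousseau [11] for nonlinear functionals use $o(\sqrt n)$ bins. Higher dimensions have been reached by subtracting a bias term from the posterior [11, 12]. Decision theory supplies minimax priors in principle [13], but we know of no explicit prior previously shown to attain the minimax rate for the entropy.

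Here we give such a prior. One nonasymptotic normal approximation, valid on the whole simplex, yields its bias, its risk and its coverage. No correction is applied to the posterior.

The proof changes measure from the true law to the prior predictive law, in the spirit of the competitive argument of [14, 15]. This costs a factor of about $\exp(n^{1/3})$, so applying it to the estimation error would stop at accuracy $n^{-1/3}$. We apply it instead to the log-likelihood, which a symmetric statistic predicts with fluctuations of order about $\sqrt K$. The remaining Gaussian term is computed by conjugacy. We also use the permanent method of Han and Niles-Weed [16] and moment matching as in [17].

Section 2 gives the frequentist benchmarks and an auxiliary statistic. Section 3 introduces the priors and states the theorems. Section 4 derives the bias, mean square error and coverage. Section 5 discusses limitations, and Section 6 contains the proofs.

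## 2 Frequentist approach

Let $\Delta_K$ be the simplex of distributions on $K$ symbols, with zero entries allowed. Under $P_p$ the counts $N=(N_1,\dots,N_K)$ are multinomial with parameters $n$ and $p$. Throughout, $C$ is an absolute constant that may change from line to line, and $n\ge n_0$ for a sufficiently large absolute constant $n_0$. A set or function is *symmetric* if it is invariant under relabelling the symbols. The *profile* of $N$ is the multiset of its positive entries.

For $q\in\Delta_K$ define
$$\widetilde H(q)=-\frac1n\sum_iN_i\log q_i,\qquad \Lambda(q)=\sum_iN_i\log\frac{N_i}{nq_i},\qquad S(q)=\sum_{i=1}^Ke^{-nq_i/2}.$$
Under $P_p$, the unobservable average $\widetilde H(p)$ has mean $H(p)$ and variance $V(p)/n$, the Cramér–Rao bound. The quantity $S(p)\le K$ is a smoothed count of the rare symbols.

If $X\sim p$, then $P(-\log p_X>\log K+t)\le e^{-t}$. Since also $-\log p_X\ge0$,
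$$\sqrt{V(p)}\le\tfrac12\log K+\sqrt2,\qquad E|\log p_X|^r\le C_r(1+\log K)^r. \tag{1}$$
For $K\ge2$ and $n\ge K/\log K$, it is known [3, 4] that
$$\inf_{\delta}\sup_{p\in\Delta_K}E_p\big(\delta(N)-H(p)\big)^2\asymp\Big(\frac K{n\log K}\Big)^2+\frac{\log^2K}n. \tag{2}$$

Our proofs use the following statistic, which plays no part in the prior. Put $T=(\log n)/400$, $u(0)=0$, and, for $k\ge1$,
$$v(j)=\frac{2\,j!\,(-4T)^j}{(2j+2)!},\qquad u(k)=k\psi(k)+k\sum_{j\ge k}\frac{v(j)}j,\qquad \widehat H=\log n-\frac1n\sum_iu(N_i).$$
The statistic $\widehat H$ depends only on the profile. Its leading term goes back to Grassberger [18], and the correction is related to the smoothing in [19].

**Proposition 2.1.** *There is an absolute constant $C_1$ such that, for all $K\ge1$, $q\in\Delta_K$ and $x\ge1$, the following hold together with $P_q$-probability at least $1-C_1\sqrt n\,e^{-x}$:*
$$n|\widetilde H(q)-\widehat H|\le C_1\Big(\frac{S(q)}{\log n}+\sqrt{Kx}+n^{1/24}x\Big), \tag{3}$$
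$$\Lambda(q)\le C_1(K+x), \tag{4}$$
$$\Big|\sum_i2^{-N_i}-S(q)\Big|\le\tfrac12S(q)+C_1x. \tag{5}$$

*Proof.* See Appendix 6.1. ∎

We write $G_x$ for the set of pairs $(q,N)$ that satisfy (3)–(5).

## 3 Bayesian inference

From now on $p$ is the true distribution and $q$ is the random distribution drawn from the prior or the posterior.

### 3.1 Dirichlet priors and their mixtures

Suppose that $q\mid a\sim\mathrm{Dirichlet}(a,\dots,a)$ and that $a>0$ has a hyperprior. This class contains the Jeffreys prior, the uniform prior and the priors of [6, 7]. No choice of hyperprior solves the problem.

**Theorem 3.1.** *Let $n/K\to0$ and $n^2/K\to\infty$. For each $(n,K)$ take any hyperprior for $a$ that gives a proper posterior, and let $H^{\mathrm{Dir}}$ be the posterior mean of the entropy. Then*
$$\sup_{p\in\Delta_K}P_p\big(|H^{\mathrm{Dir}}-H(p)|>1/10\big)\to1 .$$

*Proof.* See Appendix 6.2. ∎

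### 3.2 The cycle prior

**Definition 3.2.** Draw a uniform random permutation of the $K$ symbols. Let $\mathcal C$ be the partition into its cycles, with $M$ blocks of sizes $k_1,\dots,k_M$. Draw $(w_1,\dots,w_M)\sim\mathrm{Dirichlet}(1,\dots,1)$, and set $q_i=w_m/k_m$ for every symbol $i$ in block $m$. The law $\Pi_K$ of $(\mathcal C,q)$ is the *cycle prior*.

The partition has the Ewens distribution with parameter one [21]. The prior is proper and $0\le H(q)\le\log K$, so the posterior is proper and all its entropy moments are finite.

Let $L(p)$ be the number of distinct values among $\lfloor\sqrt{np_i}\rfloor$, $1\le i\le K$. The squares of these values sum to at most $n$, so
$$L(p)\le3n^{1/3},\qquad L(p)\le1+\sqrt{n\max_ip_i}. \tag{6}$$
Let $m_K$ be the prior predictive law of $N$. The next result says that a symmetric event that is sufficiently unlikely under $m_K$ is unlikely under every $P_p$.

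**Proposition 3.3.** *There is an absolute constant $C_0\ge1$ such that, for $K\le n^2$, $p\in\Delta_K$, $D\ge C_0L(p)\log^2n$ and every symmetric set $B$ of count vectors,*
$$P_p(B)\le n^{-4}+e^Dm_K(B)^{1/2}. \tag{7}$$
*Consequently, if a symmetric event $A$ concerning $(\mathcal C,q,N)$ has joint prior probability at most $e^{-8D}$, then*
$$P_p\big(\Pi_K(A\mid N)>e^{-4D}\big)\le n^{-4}+e^{-D}. \tag{8}$$

*Proof.* See Appendix 6.3. ∎

Define
$$\varepsilon_n(p)=\frac{S(p)}{n\log n}+\frac{\sqrt{KL(p)}\,\log n}n+n^{-3/5},\qquad \varepsilon_{n,K}=\frac K{n\log n}+n^{-3/5}.$$
Since $\sqrt{KL}\log n\le K/\log n+L\log^3n$, (6) gives $\varepsilon_n(p)\le C\varepsilon_{n,K}$. Let $W_1$ denote the Wasserstein distance, the smallest value of $E|Y-Y'|$ over couplings of two laws. The following is our main result.

**Theorem 3.4.** *For $n\ge n_0$, $K\le n^2$ and every $p\in\Delta_K$, with $P_p$-probability at least $1-n^{-3}$,*
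$$W_1\Big(\Pi_K\big(H(q)\in\cdot\mid N\big),\ \mathcal N\big(\widetilde H(p),V(p)/n\big)\Big)\le C\varepsilon_n(p).$$

*Proof.* See Appendix 6.4. ∎

The posterior has a simple form. If $n_m$ is the total count in block $m$, the marginal posterior of the partition is
$$\Pi_K(\mathcal C\mid N)\propto\frac{(M-1)!}{(n+M-1)!}\prod_{m=1}^M\frac{(k_m-1)!\,n_m!}{k_m^{n_m}} .$$
Given $\mathcal C$ and $N$, the weights are $\mathrm{Dirichlet}(n_1+1,\dots,n_M+1)$, and
$$E[H(q)\mid\mathcal C,N]=\psi(n+M+1)+\sum_m\frac{n_m+1}{n+M}\big(\log k_m-\psi(n_m+2)\big).$$

### 3.3 The cycle prior when the alphabet size is unknown

In species sampling, $K$ is unknown and the labels carry no information, so the data reduce to the profile. Draw an integer $\kappa\ge1$ with probability $\rho(\kappa)\propto\exp(-\kappa^{7/8})$, and then draw $q$ from $\Pi_\kappa$. The resulting prior $\Pi_*$ depends on neither $n$ nor $K$.

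**Theorem 3.5.** *For $n\ge n_0$ and every profile, $E_*[H(q)^2\mid\text{profile}]\le C\log^2n$. If $p$ has at most $K\le n^{3/2}$ positive entries, then with $P_p$-probability at least $1-n^{-3}$,*
$$W_1\Big(\Pi_*\big(H(q)\in\cdot\mid\text{profile}\big),\ \mathcal N\big(\widetilde H(p),V(p)/n\big)\Big)\le C\varepsilon_{n,K}.$$

*Proof.* See Appendix 6.5. ∎

## 4 Bias, mean square error and coverage

The three criteria examined by simulation in [1] can now be evaluated analytically. Corollaries 4.1 and 4.2 cover both priors. For $\Pi_K$ take $K\le n^2$ and $\varepsilon=\varepsilon_n(p)$. For $\Pi_*$ take $K\le n^{3/2}$ and $\varepsilon=\varepsilon_{n,K}$. Let $\bar H$ be the posterior mean.

**Corollary 4.1.** *For every $p\in\Delta_K$,*
$$|E_p\bar H-H(p)|\le C\varepsilon,\qquad \Big|\sqrt{E_p(\bar H-H(p))^2}-\sqrt{V(p)/n}\Big|\le C\varepsilon .$$
*Hence $\bar H$ attains the minimax rate (2) for $K\ge2$ and $n\ge\max(n_0,K/\log K)$. If $K\to\infty$ and $K=o(\sqrt n\log^2n)$, its maximum risk and the minimax risk are both $(1+o(1))\log^2K/(4n)$.*

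*Proof.* The distance $W_1$ bounds the difference of means, so $|\bar H-\widetilde H(p)|\le C\varepsilon$ outside an event of probability $n^{-3}$. Always $0\le\bar H\le C\log n$. By (1) and Hölder's inequality, the exceptional event contributes at most $Cn^{-3/4}\log n$ to the $L^2$ norm of $\bar H-\widetilde H(p)$. That norm is therefore at most $C\varepsilon$, which proves both inequalities. The upper bounds on the maximum risk follow from (1) and $\log K\le2\log n$.

For the last lower bound, put mass $t$ on one symbol and spread $1-t$ evenly over the others, with $|t-1/2|\le\delta$. The derivative of the entropy in $t$ is $-\log(K-1)+O(\delta)$, and the Fisher information is $4n(1+O(\delta^2))$. Apply the van Trees inequality, let $n\to\infty$, and then let $\delta\to0$. ∎

In particular, $\bar H$ is uniformly consistent when $K/\log K\ll n\ll K$, where every prior in Theorem 3.1 fails.

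**Corollary 4.2.** *Let $K$ and $p$ vary with $n$ so that $\varepsilon=o(\sqrt{V(p)/n})$. For $0<\gamma<1$, let $Q_\gamma$ be the posterior $\gamma$-quantile of the entropy and $z_\gamma$ the standard normal quantile. Then*
$$Q_\gamma=\widetilde H(p)+(z_\gamma+o_P(1))\sqrt{V(p)/n},\qquad P_p\big(H(p)\le Q_\gamma\big)\to\gamma .$$
*If $V(p)$ is bounded away from zero, the hypothesis holds in each of these cases:*

1. *$K=o(\sqrt n\log n)$, for either prior and with no further condition on $p$;*
2. *$K=o(n/\log^4n)$ and $c\le Kp_i\le c'$ for all $i$ and fixed $c,c'>0$, for the prior $\Pi_K$.*

*Proof.* The standardized posterior converges in probability to $\mathcal N(0,1)$ in $W_1$, so its quantiles converge. The hypothesis forces $V(p)\gg n^{-1/5}$. By (1), the Lyapunov ratio of $\widetilde H(p)$ is at most $Cn^{-1/2}V(p)^{-3/2}\log^3n\to0$. Thus $\widetilde H(p)$ is asymptotically normal, and the coverage statement follows.

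Case 1 is immediate. In case 2 put $\lambda=n/K$. Then $S(p)\le Ke^{-c\lambda/2}\to0$, and (6) gives $KL(p)\log^2n/n=O(\lambda^{-1/2}\log^2n)\to0$. ∎

The same posterior gives a coarser guarantee for any symmetric functional, including the Rényi and Tsallis entropies proposed in [1].

**Corollary 4.3.** *Let $K\le n^2$, let $F$ be a symmetric real functional, and let $\widehat F$ be a symmetric estimator with*
$$\sup_{q\in\Delta_K}P_q\big(|\widehat F-F(q)|>\eta\big)\le\exp(-24C_0n^{1/3}\log^2n).$$
*For every $p\in\Delta_K$, with $P_p$-probability at least $1-n^{-3}$, we have $\Pi_K(|F(q)-F(p)|>2\eta\mid N)\le n^{-3}$.*

*Proof.* Apply (8) with $D=3C_0n^{1/3}\log^2n$ to the event $\{|\widehat F-F(q)|>\eta\}$, and use the hypothesis once more at $p$. ∎

## 5 Final remarks

One explicit prior gives a posterior mean with the minimax rate and, under the conditions of Corollary 4.2, efficient credible intervals with correct limiting coverage. Mixtures of symmetric Dirichlet priors fail because in sparse samples their estimate is driven by the number of coincident pairs, which does not determine the entropy. The cycle prior can imitate the symmetric features of a sample from any distribution with about $n^{1/3}\log n$ blocks.

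The constants in our bounds are large and have not been optimized. We have not studied small samples numerically or bounded the cost of sampling the partition. We make no coverage claim outside Corollary 4.2. Infinite supports, and normal approximations for Rényi and Tsallis entropies on the whole simplex, are left open.

## 6 Appendices

We repeatedly use that $P_q$ is the law of independent $\mathrm{Poisson}(nq_i)$ variables conditioned on having sum $n$. The conditioning event has probability at least $1/(e\sqrt n)$.

### 6.1 Proof of Proposition 2.1

Let $Y\sim\mathrm{Poisson}(\mu)$ with $\mu>0$. The cosine series gives
$$Ev(Y)=g(\mu):=e^{-\mu}\,\frac{\sin^2\sqrt{T\mu}}{T\mu}.$$
Put $\omega(k)=\psi(k+1)+\sum_{j>k}v(j)/j$. Since $v(0)=1$,
$$\frac d{d\mu}E\omega(Y)=E[\omega(Y+1)-\omega(Y)]=E\frac{1-v(Y+1)}{Y+1}=\frac{1-g(\mu)}\mu .$$
Also $E\omega(Y)-\log\mu\to0$ as $\mu\to\infty$. Since $u(k)=k\omega(k-1)$, we have $Eu(Y)=\mu E\omega(Y)$. Therefore
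$$Eu(Y)=\mu\log\mu+b(\mu),\qquad 0\le b(\mu)=\mu\int_\mu^\infty\frac{g(s)}s\,ds\le\frac{e^{-\mu}}T. \tag{9}$$

Write $u(k)=k\log k+z(k)+y(k)$, where $z(k)=k(\psi(k)-\log k)\in[-1,0]$ and $z(0)=y(0)=0$. From $|v(j)|\le(4T)^j/j!$ we obtain
$$|y(k)|\le\sum_{j\ge k}|v(j)|\le2^{-k}e^{8T}=2^{-k}n^{1/50},\qquad Ey(Y)^2\le n^{1/25}e^{-\mu/2}. \tag{10}$$
Let $d(k,\mu)=k\log(k/\mu)-k+\mu\ge0$. The two Chernoff bounds give $P(d(Y,\mu)>t)\le2e^{-t}$ for every $\mu$.

Now let the $N_i$ be independent Poisson variables with means $\mu_i=nq_i$, and put
$$r_i=d(N_i,\mu_i)+z(N_i)+y(N_i)=u(N_i)-N_i\log\mu_i-N_i+\mu_i .$$
All these terms vanish if $\mu_i=0$. By (9), $0\le\sum_iEr_i\le S(q)/T$.

Apply Bernstein's inequality for subexponential variables to $d+z$, and Bernstein's inequality for bounded variables to $y$, using (10). With probability at least $1-4e^{-x}$,
$$\Big|\sum_ir_i\Big|\le\frac{S(q)}T+C(\sqrt{Kx}+x)+Cn^{1/50}\big(\sqrt{S(q)x}+x\big).$$
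Moreover,
$$n^{1/50}\sqrt{S(q)x}\le\frac{S(q)}{\log n}+n^{1/25}x\log n\le\frac{S(q)}{\log n}+Cn^{1/24}x .$$
The same inequalities give $\sum_id(N_i,\mu_i)\le C(K+x)$ and (5), each with probability at least $1-2e^{-x}$. For (5) we use $0\le2^{-N_i}\le1$ and $E2^{-N_i}=e^{-\mu_i/2}$.

On $\{\sum_iN_i=n\}$ we have $\sum_ir_i=n(\widetilde H(q)-\widehat H)$ and $\sum_id(N_i,\mu_i)=\Lambda(q)$. Conditioning on this event multiplies the failure probability by at most $e\sqrt n$. ∎

### 6.2 Proof of Theorem 3.1

Let $p$ be uniform on $\lfloor K/2\rfloor$ symbols. Let $p'$ spread mass $0.16$ evenly over $\lfloor K/100\rfloor$ symbols and mass $0.84$ evenly over the rest. Then
$$K\sum_ip_i^2\to2,\qquad K\sum_i(p_i')^2\ge2.56,\qquad H(p')-H(p)\ge\log2-0.16\log16-o(1).$$
The entropy gap thus eventually exceeds $0.24$.

Draw independent samples $N$ from $p$ and $N'$ from $p'$. Put $R_j=\#\{i:N_i>j\}$ and $R=\sum_i\binom{N_i}2=\sum_{j\ge1}jR_j$, and define $R_j'$ and $R'$ likewise. The pair count $R$ has mean $\binom n2\sum_ip_i^2$ and variance $O(n^2/K)$. Also
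$$\sum_{j\ge2}jR_j\le2\sum_i\binom{N_i}3=O_P(n^3/K^2).$$
The corresponding statements hold for $N'$. Hence $R/n\to0$ in probability, and $R_1'>R$ with probability tending to one.

The likelihood of $a$ is proportional to
$$\frac{a^n\,\Gamma(Ka)}{\Gamma(Ka+n)}\prod_{j\ge1}(1+j/a)^{R_j}.$$
With $t=1/a$, the derivative in $t$ of the log-likelihood ratio of $N'$ to $N$ is
$$\sum_{j\ge1}(R_j'-R_j)\frac j{1+jt}\ge\frac{R_1'-R}{1+t}.$$
When $R_1'>R$, the posterior of $a$ given $N'$ is therefore stochastically smaller than the posterior given $N$, whatever the hyperprior.

Let $\phi(x)=x\psi(x+1)$. The Dirichlet entropy formula [5] is
$$E[H\mid a,N]=\psi(n+Ka+1)-\frac1{n+Ka}\sum_i\phi(N_i+a).$$
We have $\phi(x+1)-\phi(x)=\psi(x+1)+1$, so the second differences of $\phi$ lie in $[0,1]$. It follows that
$$h(a)-\frac Rn\le E[H\mid a,N]\le h(a),\qquad h(a)=\psi(n+Ka+1)-\psi(a+1)-\frac n{n+Ka}.$$
The function $h$ is bounded. It is increasing once $n+1\le K/2$, because then
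$$K\psi'(n+Ka+1)>\frac1{a+1/2}>\psi'(a+1).$$

Thus $H^{\mathrm{Dir}}(N')\le H^{\mathrm{Dir}}(N)+R/n$ with probability tending to one. In view of the entropy gap, the probability that both estimates have error at most $1/10$ tends to zero. By independence, the smaller of the two individual probabilities tends to zero. ∎

### 6.3 Proof of Proposition 3.3

Write $L=L(p)$ and $\mu_i=np_i$. Let $f_\mu$ be the Poisson mass function with mean $\mu$, and let $\bar f=K^{-1}\sum_if_{\mu_i}$. Let $Q$ be the average of $\bigotimes_if_{\mu_{\sigma(i)}}$ over all permutations $\sigma$. The set $B$ is symmetric and consists of vectors with sum $n$, so $P_p(B)\le e\sqrt n\,Q(B)$.

**Step 1: comparison with independent coordinates.** This step follows the method of [16]. Define the matrix
$$A_{il}=\frac1K\sum_k\frac{f_{\mu_i}(k)f_{\mu_l}(k)}{\bar f(k)}.$$
It is positive semidefinite and doubly stochastic, so its eigenvalues $\lambda_i$ lie in $[0,1]$. Expanding the square gives
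$$\sum_N\frac{Q(N)^2}{\bar f^{\otimes K}(N)}=\frac{K^K}{K!}\operatorname{per}A .$$

By Wick's formula, $\operatorname{per}A=E\prod_i|Z_i|^2$ for a circular complex Gaussian vector $Z$ with covariance $A$. Put $U=\sum_i|Z_i|^2$ and $t=K/(K+1)$. The arithmetic–geometric mean inequality and the convexity of $\lambda\mapsto-\log(1-t\lambda)$ give
$$\frac{K^K}{K!}\operatorname{per}A\le\frac{EU^K}{K!}\le t^{-K}Ee^{tU}=t^{-K}\prod_i(1-t\lambda_i)^{-1}\le e(K+1)^{\operatorname{tr}A}.$$

The $\mu_i$ occupy $L$ of the intervals $I_j=[j^2,(j+1)^2)$. Since $\sum_k|\partial_\mu f_\mu(k)|\le\mu^{-1/2}$, we have $\sum_k\sup_{\mu\in I_j}f_\mu(k)\le3$. Hence
$$\operatorname{tr}A\le\sum_k\max_if_{\mu_i}(k)\le3L.$$
By the Cauchy–Schwarz inequality, every set $B'$ satisfies
$$Q(B')^2\le e(K+1)^{3L}\,\bar f^{\otimes K}(B'). \tag{11}$$

**Step 2: reduction to few atoms.** Let $J=\lceil\log n\rceil$. By Carathéodory's theorem, the restriction of $K^{-1}\sum_i\delta_{\mu_i}$ to each occupied $I_j$ can be replaced by a positive measure on $I_j$ with at most $J+1$ atoms and the same moments of orders $0,\dots,J$. Let $\nu$ be the difference of the two measures, with total variation norm $\|\nu\|$, and let $\mu_0=(j+1)^2$.

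We use the identity
$$\sum_k\frac{f_\mu(k)f_{\mu'}(k)}{f_{\mu_0}(k)}=\exp\frac{(\mu-\mu_0)(\mu'-\mu_0)}{\mu_0}$$
and the bound $|\mu-\mu_0|\le2\sqrt{\mu_0}$ on $I_j$. With the Cauchy–Schwarz inequality they give
$$\Big\|\int f_\mu\,d\nu\Big\|_1^2\le\sum_{r>J}\frac{\big(\int(\mu-\mu_0)^rd\nu\big)^2}{r!\,\mu_0^r}\le\|\nu\|^2\sum_{r>J}\frac{4^r}{r!}\le\|\nu\|^2n^{-30}.$$
Summing over the intervals produces a Poisson mixture $f^*$ with at most $M_0=L(J+1)$ atoms and $\|\bar f-f^*\|_1\le2n^{-15}$.

Let $\mathcal E=\{k:\bar f(k)>(1+1/K)f^*(k)\}$. Then $\bar f(\mathcal E)\le2(K+1)n^{-15}$. Each coordinate has law $\bar f$ under $Q$, so some coordinate lies in $\mathcal E$ with $Q$-probability at most $4n^{-11}$. At all other vectors, $\bar f^{\otimes K}\le e\,(f^*)^{\otimes K}$. By (11),
$$Q(B)\le4n^{-11}+e(K+1)^{3L/2}\big((f^*)^{\otimes K}(B)\big)^{1/2}. \tag{12}$$

**Step 3: prior mass.** The law $(f^*)^{\otimes K}$ is a mixture of Poisson product laws whose mean vectors take at most $M_0$ distinct values. Conditioning each on its total shows that $(f^*)^{\otimes K}(B)\le\sup P_{q^0}(B)$, where $q^0\in\Delta_K$ ranges over vectors with at most $M_0$ distinct values.

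Fix such a vector. Let $\mathcal C^0$ be its partition into $M\le M_0$ level sets, and let $w^0$ be their masses. If $c_j$ blocks have size $j$, a uniform permutation has this cycle type with probability
$$\prod_j\frac1{j^{c_j}c_j!}\ge\prod_{j:c_j>0}(jc_j)^{-c_j}\ge K^{-M}.$$
By symmetry, all partitions of this type give $B$ the same conditional probability.

Given $\mathcal C^0$, the event that $w_m\ge(1-1/n)w_m^0$ for all $m$ has probability $n^{-(M-1)}$. On this event,
$$P_q(B)\ge(1-1/n)^nP_{q^0}(B)\ge P_{q^0}(B)/4.$$
Hence $P_{q^0}(B)\le4n^{3M_0}m_K(B)$. Inserting this into (12) proves (7).

For (8), take $B=\{N:\Pi_K(A\mid N)>e^{-4D}\}$, where $A$ is now the event in the statement. This set is symmetric, and $m_K(B)\le e^{-4D}$ by Markov's inequality. ∎

### 6.4 Proof of Theorem 3.4

Put $D=C_0L(p)\log^2n$, so that $\log^2n\le D\le Cn^{1/3}\log^2n$. For $r\in\Delta_K$, let $\sigma(r)$ be the standard deviation of $\log r_i$ under the empirical weights $\hat p_i=N_i/n$.

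**Step 1: exceptional events.** Let
$$\mathcal G=\{(q,N)\in G_{9D},\ M\le14D\}.$$
The number of cycles satisfies $E2^M=K+1$. Together with Proposition 2.1, this shows that the symmetric event $\mathcal G^c$ has joint prior probability at most
$$C_1\sqrt n\,e^{-9D}+(K+1)2^{-14D}\le e^{-8D}.$$
The following four statements hold together with $P_p$-probability at least $1-n^{-3}$:

- $\Pi_K(\mathcal G^c\mid N)\le e^{-4D}$, by (8).
- $(p,N)\in G_{9D}$, by Proposition 2.1.
- Every observed symbol has $p_i\ge n^{-7}$. The failure probability is at most $nKn^{-7}\le n^{-4}$.
- $|\sigma(p)^2-V(p)|\le n^{-1/4}$. The failure probability is at most $n^{-4}$, by (1) and the Marcinkiewicz–Zygmund inequality with twentieth moments.

Fix such an $N$. All expectations below are posterior expectations.

**Step 2: the centre.** On $\mathcal G$, inequality (5) for both $q$ and $p$ gives $S(q)\le3S(p)+CD$. Inequality (3) for both then gives
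$$|\widetilde H(q)-\widetilde H(p)|\le\frac Cn\Big(\frac{S(p)}{\log n}+\sqrt{KD}+n^{1/24}D\Big)\le C\varepsilon_n(p). \tag{13}$$

**Step 3: conditional normality.** Condition on any partition $\mathcal C$, and put
$$n'=n+M,\qquad \hat w_m=\frac{n_m}n,\qquad \bar w_m=\frac{n_m+1}{n'},\qquad a_m=\log\frac{k_m}{\bar w_m}.$$
Let $\bar q$ equal $\bar w_m/k_m$ on block $m$. We have $0\le a_m\le5\log n$ and $\|\bar w-\hat w\|_1\le2M/n$. Moreover,
$$H(q)-\widetilde H(q)=\sum_m(w_m-\bar w_m)a_m+\sum_m(\bar w_m-\hat w_m)a_m-\sum_m(w_m-\hat w_m)\log\frac{w_m}{\bar w_m}. \tag{14}$$
The second sum is at most $CM\log n/n$ in absolute value.

Write $w_m=\Gamma_m/\Gamma$, where the $\Gamma_m$ are independent gamma variables with shapes $n_m+1$ and $\Gamma$ is their sum. A unit-rate gamma variable $Y$ with shape $s\ge1$ satisfies
$$E\log^2(Y/s)=\psi'(s)+(\psi(s)-\log s)^2\le C/s.$$
Hence, in the $L^2$ norm,
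$$\Big\|\log\frac{w_m}{\bar w_m}\Big\|_2\le\frac C{\sqrt{n_m+1}},\qquad \|w_m-\hat w_m\|_2\le\frac{\sqrt{n_m+1}}{n'}+|\bar w_m-\hat w_m| .$$
By the Cauchy–Schwarz inequality, the third sum in (14) has expected absolute value at most $CM/n$.

Let $\bar a$ and $s^2$ be the mean and variance of $(a_m)$ under the weights $\bar w$. The first sum is $Z=Z_0/\Gamma$, where $Z_0=\sum_m(a_m-\bar a)\Gamma_m$. Since $EZ^2=s^2/(n'+1)$,
$$E|Z-Z_0/n'|\le\|Z\|_2\,\|1-\Gamma/n'\|_2\le C\log n/n .$$
Splitting each $\Gamma_m$ into exponentials writes $Z_0/n'$ as a sum of independent centred exponential variables with coefficients of size at most $5\log n/n'$. Its variance is $s^2/n'$.

For independent centred variables $\xi_j$ with total variance $\tau^2>0$, the mean central limit theorem [20] states that
$$W_1\Big(\sum_j\xi_j,\ \mathcal N(0,\tau^2)\Big)\le\tau^{-2}\sum_jE|\xi_j|^3 .$$
Here the right side is at most $C\log n/n$. If $s=0$, then $Z_0=0$ and the distance is zero.

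Finally, $\sigma(\bar q)^2$ is the variance of $(a_m)$ under $\hat w$, so $|s^2/n'-\sigma(\bar q)^2/n|\le CM\log^2n/n^2$. The two standard deviations thus differ by at most $C\sqrt M\log n/n$. We can therefore couple $q$ with a variable $\xi$, standard normal given $\mathcal C$, so that
$$E\Big[\Big|H(q)-\widetilde H(q)-\frac{\sigma(\bar q)}{\sqrt n}\,\xi\Big|\ \Big|\ \mathcal C\Big]\le\frac{CM\log n}n. \tag{15}$$

**Step 4: the variance.** Among distributions constant on the blocks of $\mathcal C$, the one with block masses $\hat w$ minimizes $\Lambda$. Since $\bar w_m\ge\hat w_mn/n'$, we get $\Lambda(\bar q)\le\Lambda(q)+M$. On $\mathcal G$, (4) shows that both $\Lambda(\bar q)$ and $\Lambda(p)$ are at most $C(K+D)$.

For all $t>0$,
$$t\log^2t\le C(1+\log^+t)(t\log t-t+1),$$
because the ratio of the two sides is continuous away from $1$ and has finite limits at $0$, $1$ and $\infty$. Apply this with $t=\hat p_i/r_i\le n^7$ for each observed symbol, where $r$ is $p$ or $\bar q$. Multiplying by $r_i$ and summing gives
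$$|\sigma(r)-\sigma(\hat p)|^2\le\sum_i\hat p_i\log^2\frac{\hat p_i}{r_i}\le\frac{C\Lambda(r)\log n}n .$$
Consequently, on $\mathcal G$,
$$\frac{|\sigma(\bar q)-\sqrt{V(p)}|}{\sqrt n}\le\frac{C\sqrt{(K+D)\log n}}n+n^{-5/8}\le C\varepsilon_n(p). \tag{16}$$

**Step 5: conclusion.** The variable $\xi$ is standard normal, so the distance in the theorem is at most
$$E\big|H(q)-\widetilde H(p)-\sqrt{V(p)/n}\,\xi\big| .$$
By (13), (15) and (16), the contribution of $\mathcal G$ is at most $C\varepsilon_n(p)+CD\log n/n\le C\varepsilon_n(p)$. The expression inside the expectation has $L^2$ norm at most $C\log n$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most $Ce^{-2D}\log n\le n^{-1}$. ∎

### 6.5 Proof of Theorem 3.5

Under the joint prior law, generate $(\kappa,\mathcal C,q)$ and then counts $N'\sim P_q$ on $\kappa$ symbols. The posterior is the conditional law given that $N'$ has the observed profile. Let $m_*$ be the predictive law of the profile.

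Since $\sum_{k\ge1}e^{-k^{7/8}}<2$, we have $\rho(k)\ge e^{-2k^{7/8}}$. Also $P(\kappa>k)\le C\exp(-0.9k^{7/8})$.

When $\kappa=n$ and the permutation has one cycle, $q$ is uniform on $n$ symbols. Every profile therefore has $m_*$-probability at least $\rho(n)n^{-n-1}$. For $k\ge n^2$, this gives
$$\Pi_*(\kappa>k\mid\text{profile})\le C\exp\big(Cn\log n-0.9k^{7/8}\big)\le k^{-2}.$$
Since $H(q)\le\log\kappa$, the first assertion follows.

Regard $p$ as an element of $\Delta_K$, and put
$$D=3C_0n^{1/3}\log^2n+K^{7/8},\qquad K'=(10D)^{8/7}.$$
Then $K\le K'\le C(K+n^{2/5})\le n^2$. For every set $B$ of profiles, $m_K(B)\le m_*(B)/\rho(K)$. Applying (7) with the first summand of $D$ gives
$$P_p(B)\le n^{-4}+e^Dm_*(B)^{1/2}.$$
Thus (8) holds for $\Pi_*$ with this $D$.

Define
$$\mathcal G=\{\kappa\le K',\ M\le14D,\ (q,N')\in G_{9D}\},$$
where $G_{9D}$ refers to alphabet size $\kappa$. As before, $\mathcal G^c$ has joint prior probability at most $e^{-8D}$. The four statements in Step 1 of Appendix 6.4 therefore hold with $P_p$-probability at least $1-n^{-3}$.

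Repeat Steps 2–5 of that proof, computing all quantities attached to $q$ from $N'$.

- In Step 2, use $S(p),S(q)\le K'$ in place of (5).
- In Step 3, condition on $(\kappa,\mathcal C,N')$. When $\kappa>K'$, take $\xi$ independent of everything else.
- Steps 2 and 4 compare $p$ with $q$ only through $\widehat H$ and $\sigma(\hat p)$. Both are functions of the profile, so they agree for $N$ and $N'$.
- In Step 5, the first assertion supplies the $L^2$ bound needed on $\mathcal G^c$.

The resulting bound on the distance is
$$\frac Cn\Big(\frac{K'}{\log n}+\sqrt{K'D}+n^{1/24}D\Big)+Cn^{-5/8}.$$
Here $\sqrt{K'D}\le K'/\log n+D\log n$. Splitting according to whether $K^{1/8}\ge n^{1/24}\log n$ gives
$$n^{1/24}K^{7/8}\le\frac K{\log n}+n^{1/3}\log^7n .$$
The distance is therefore at most $C(K/(n\log n)+n^{-3/5})$. ∎
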